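\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\makeatletter
\renewcommand{\@secnumfont}{\bfseries}
\let\plainsection\section
\renewcommand\section{\@startsection{section}{2}%
  \z@{0.5\linespacing\@plus0.25\linespacing}{-0.5em}%
  {\hspace{\parindent}\normalfont\bfseries}}
\makeatother

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dx}{\,{\rm d}x}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\tr}{tr}

\title[Duality of convex relaxations by a quadratic penalty]
{Duality of convex relaxations for variational\\problems by a quadratic penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

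\begin{document}

\begin{abstract}
We give a short proof of a theorem of Fantuzzi [arXiv:1906.12136] on two convex
relaxations of a constrained variational problem, one posed over Lagrange
multipliers and the other over measures. The theorem says that the relaxations
are weakly dual, and that they have the same optimal value if the values and
gradients of admissible functions are confined to bounded sets. We add finitely
many squared constraint residuals to the objective and minimize once. The
residuals at the minimizer are the coefficients of a nearly optimal multiplier.
No minimax, separation or fixed-point theorem is used, and the only result quoted
is that the probability measures on a compact set form a weak-$\ast$ compact space.
\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

Many questions in mechanics and control ask for the global minimum of a nonconvex
integral functional under constraints. We study the problem
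\begin{equation}
\label{e:problem}
L^* := \inf_{u} \int_X l(x,u,Du)\dx,
\end{equation}
in which $u\in W^{1,\infty}(X;\R^m)$ must satisfy
\begin{equation}
\label{e:admissible}
\begin{gathered}
\int_X f(x,u,Du)\dx=0,\qquad
g(x,u,Du)=0,\ \ u\in Y,\ \ Du\in Z\quad\text{a.e. on }X,\\
h_i(x,u)=0\quad\text{a.e. on }\partial X_i,\qquad i=1,\ldots,s.
\end{gathered}
\end{equation}
Here $X\subset\R^n$ is a bounded Lipschitz domain. Its boundary is a union of
closed smooth pieces $\partial X_1,\ldots,\partial X_s$, which overlap only in sets
of zero area and each of which carries its own continuous outward unit normal
$\hat n$. The functions $l,f,g,h_1,\ldots,h_s$ are continuous, and the nonempty
sets $Y\subseteq\R^m$ and $Z\subseteq\R^{m\times n}$ are arbitrary.

Any admissible $u$ bounds $L^*$ from above. Lower bounds are harder to obtain, and
two convex programs have been devised for the purpose. The first goes back to
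Valmorbida \textit{et al.}~\cite{Valmorbida}. It adds multiplier terms to the
integrand and then estimates the result pointwise, which gives a bound
$\mathbb{D}$. The second, due to Korda \textit{et al.}~\cite{Korda}, replaces $u$ by
measures that obey linear constraints, which gives a bound $\mathbb{P}$.
Fantuzzi~\cite[Theorem~1]{Fantuzzi} showed that the programs are weakly dual, and
that $\mathbb{D}=\mathbb{P}$ if $Y$ and $Z$ are bounded.

The proofs of this equality and of its variants that we know all rest on a general
duality theorem. The original one invokes Sion's minimax theorem~\cite{Sion}.
Fantuzzi and Tobasco~\cite{FantuzziTobasco} treat a related pair of relaxations,
with coercivity in place of boundedness, using the minimax theorem of Brezis,
Nirenberg and Stampacchia. For generalized moment problems with polynomial data,
Tacchi~\cite{Tacchi} combines a conic duality theorem with the convergence of the
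moment hierarchy. One can also follow the customary route for linear programs over
measures, which passes through the Hahn--Banach theorem, or appeal to one of the
shorter proofs of a minimax theorem~\cite{BorweinZhuang,Komiya}.

This note proves the theorem directly, by extracting a finite subcover and
expanding a square. The tools are classical. Quadratic penalties go back to
Courant~\cite{Courant}, and reading multipliers off the penalized residuals is the
basis of the method of Hestenes~\cite{Hestenes} and of McShane's proof of the
multiplier rule~\cite{McShane}. Reducing to finitely many multipliers by
compactness is familiar from minimax theory~\cite{Fan}. The work closest to ours in
method is by Korman, McCann and Seis~\cite{KMS}, who prove linear programming
duality by quadratic penalization and apply this to capacity-constrained
transport. See also Calder~\cite{Calder}, who follows Nikaid\^o in deriving a
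finite-dimensional minimax theorem from an auxiliary minimization. Our contribution
is to arrange these ideas for the present problem so that a single penalty, chosen
beforehand by compactness, suffices. We therefore need no penalized dual problem
and no convergence analysis of penalized minimizers.

Sections~\ref{s:multipliers} and~\ref{s:measures} define the two relaxations. The
whole proof is in section~\ref{s:duality}, and section~\ref{s:comments} discusses
what it uses.

\section{Relaxation by Lagrange multipliers}
\label{s:multipliers}

Put $\Omega:=\overline X\times\overline Y\times\overline Z$ and
$\Gamma_i:=\partial X_i\times\overline Y$, with coordinates $(x,y,z)$ and $(x,y)$.
Let $\abs{X}$ denote the volume of $X$ and $\abs{\partial X_i}$ the area of
$\partial X_i$. A \emph{multiplier} is an element
$\lambda=(a,\phi,\psi_1,\ldots,\psi_s,\theta)$ of the vector space
\begin{equation}
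\Lambda:=\R\times C(\Omega)\times C(\Gamma_1)\times\cdots\times C(\Gamma_s)
\times C^1(\overline X\times\overline Y;\R^n).
\end{equation}
It determines continuous functions on $\Omega$ and on $\Gamma_i$, respectively, by
\begin{subequations}
\begin{align}
F^\lambda&:=l+af+\phi g+\nabla_x\cdot\theta+\tr(z\,D_y\theta),\\
G_i^\lambda&:=\psi_ih_i-\theta\cdot\hat n.
\end{align}
\end{subequations}
The first relaxation is the concave maximization problem
\begin{equation}
\label{e:D}
\mathbb{D}:=\sup_{\lambda\in\Lambda}B(\lambda),\qquad
B(\lambda):=\abs{X}\inf_{\Omega}F^\lambda
+\sum_{i=1}^s\abs{\partial X_i}\inf_{\Gamma_i}G_i^\lambda.
\end{equation}
Its motivation is that, along an admissible $u$, the terms containing $\lambda$
have total integral zero by \eqref{e:admissible} and the divergence theorem. Each
$B(\lambda)$ is thus a lower bound on $L^*$.

\section{Relaxation by measures}
\label{s:measures}

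Write $\langle\eta,\mu\rangle$ for the integral of $\eta$ against $\mu$. Let $\cN$ be
the set of tuples $\omega=(\mu,\nu_1,\ldots,\nu_s)$ of non-negative Borel measures on
$\Omega,\Gamma_1,\ldots,\Gamma_s$ that have masses
\begin{equation}
\label{e:mass}
\mu(\Omega)=\abs{X},\qquad \nu_i(\Gamma_i)=\abs{\partial X_i},
\end{equation}
and against which all $F^\lambda$ and $G_i^\lambda$ are integrable. Integrability
only ensures that the expressions below make sense, and it is automatic when $Y$
and $Z$ are bounded. The set $\cN$ is convex and contains every tuple of Dirac
measures scaled to satisfy \eqref{e:mass}.

Let $\cM$ consist of those $\omega\in\cN$ for which
\begin{subequations}
\label{e:constraints}
\begin{gather}
\langle f,\mu\rangle=0,\qquad \langle\phi g,\mu\rangle=0,\qquad
\langle\psi_ih_i,\nu_i\rangle=0\quad(i=1,\ldots,s),\\
\langle\nabla_x\cdot\theta+\tr(z\,D_y\theta),\mu\rangle
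-\sum_{i=1}^s\langle\theta\cdot\hat n,\nu_i\rangle=0
\end{gather}
\end{subequations}
for all $\phi$, $\psi_i$ and $\theta$ as above. The second relaxation is the linear
program
\begin{equation}
\label{e:P}
\mathbb{P}:=\inf_{\omega\in\cM}c(\omega),\qquad c(\omega):=\langle l,\mu\rangle.
\end{equation}
It relaxes \eqref{e:problem} because $\cM$ contains the occupation and boundary
measures of any admissible $u$. These are obtained by pushing volume and area
forward under $x\mapsto(x,u,Du)$ and $x\mapsto(x,u)$.

We will use one standard fact~\cite[Theorem~6.5]{Walters}: \emph{the Borel
probability measures on a compact metric space form a compact set in the
weak-$\ast$ topology}, that is, in the coarsest topology that makes the integral of
each continuous function depend continuously on the measure.

\section{Duality}
\label{s:duality}

For $\omega\in\cN$ and $\lambda\in\Lambda$, define the residual and the Lagrangian by
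\begin{equation}
R(\omega,\lambda):=\langle F^\lambda-l,\mu\rangle
+\sum_{i=1}^s\langle G_i^\lambda,\nu_i\rangle,
\qquad
\cL(\omega,\lambda):=c(\omega)+R(\omega,\lambda).
\end{equation}
The residual is affine in $\omega$ and linear in $\lambda$. Taking one component of
$\lambda$ to be nonzero at a time, we see that the constraints \eqref{e:constraints}
say exactly that $R(\omega,\lambda)=0$ for all $\lambda$.

\begin{theorem}[Fantuzzi~\cite{Fantuzzi}]
\label{th:main}
Problems \eqref{e:D} and \eqref{e:P} are weakly dual:
\begin{equation}
\label{e:weak}
\mathbb{D}=\sup_{\lambda\in\Lambda}\,\inf_{\omega\in\cN}\cL(\omega,\lambda)
\;\le\;\inf_{\omega\in\cN}\,\sup_{\lambda\in\Lambda}\cL(\omega,\lambda)=\mathbb{P}.
\end{equation}
If $Y$ and $Z$ are bounded, then $\mathbb{D}=\mathbb{P}$.
\end{theorem}

\begin{proof}
Weak duality is checked as in~\cite{Fantuzzi}. A nonzero linear function is
unbounded above, so $\sup_\lambda\cL(\omega,\lambda)$ is $c(\omega)$ for
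$\omega\in\cM$ and $+\infty$ otherwise. Also,
$\cL(\omega,\lambda)=\langle F^\lambda,\mu\rangle+\sum_i\langle G_i^\lambda,\nu_i\rangle$
is at least $B(\lambda)$ by \eqref{e:mass}, and scaled Dirac measures approach this
bound. Hence $\inf_\omega\cL(\omega,\lambda)=B(\lambda)$, and \eqref{e:weak} follows.

Now let $Y$ and $Z$ be bounded. Then $\Omega$ and the $\Gamma_i$ are compact, so
$\cN$ is compact in the product weak-$\ast$ topology, and $c$ and each
$R(\cdot,\lambda)$ are continuous on it. Given a real number $p<\mathbb{P}$, we
construct a multiplier $\lambda^*$ with $B(\lambda^*)>p$.

Every $\omega\in\cN$ lies in one of the open sets $\{c+R(\cdot,\lambda)^2>p\}$: take
$\lambda=0$ if $\omega\in\cM$, and otherwise take a large multiple of a multiplier
with nonzero residual. Finitely many of these sets cover $\cN$, so there are
$\lambda_1,\ldots,\lambda_k$ such that
\begin{equation}
\label{e:J}
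J(\omega):=c(\omega)+\sum_{j=1}^kR(\omega,\lambda_j)^2>p
\qquad\text{for all }\omega\in\cN.
\end{equation}
Let $\omega^*$ minimize the continuous function $J$ on $\cN$, and set
\begin{equation}
\label{e:multiplier}
r_j:=R(\omega^*,\lambda_j),\qquad \lambda^*:=2\sum_{j=1}^kr_j\lambda_j.
\end{equation}
For $\omega\in\cN$ and $0<t\le1$, expanding the squares gives
\begin{equation}
0\le\frac{J\big((1-t)\omega^*+t\omega\big)-J(\omega^*)}{t}
=\cL(\omega,\lambda^*)-\cL(\omega^*,\lambda^*)
+t\sum_{j=1}^k\big[R(\omega,\lambda_j)-r_j\big]^2.
\end{equation}
Letting $t\to0$ shows that $\omega^*$ also minimizes $\cL(\cdot,\lambda^*)$. Therefore
\begin{equation}
B(\lambda^*)=\cL(\omega^*,\lambda^*)=c(\omega^*)+2\sum_{j=1}^kr_j^2\ge J(\omega^*)>p.
\end{equation}
Since $p<\mathbb{P}$ was arbitrary, $\mathbb{D}\ge\mathbb{P}$.
\end{proof}

\begin{remark}
For unbounded $Y$ or $Z$, one may prefer to admit into $\cM$ measures that satisfy
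\eqref{e:mass} and \eqref{e:constraints} but have $\langle l,\mu\rangle=\pm\infty$.
The inequality $\mathbb{D}\le\mathbb{P}$ still holds. The value $+\infty$ does not
affect $\mathbb{P}$. If the value $-\infty$ occurs, then each $F^\lambda$ is unbounded
below because $F^\lambda-l$ is $\mu$-integrable, and so $\mathbb{D}=-\infty$.
\end{remark}

\section{Further comments}
\label{s:comments}

The compactness of $\cN$ is needed in~\cite{Fantuzzi} too, as a hypothesis of Sion's
theorem. We have kept this hypothesis and replaced the minimax theorem itself by
the computation that starts at \eqref{e:J}. The computation is shorter than a proof
of a general minimax theorem because $\Lambda$ is a vector space. A violated
constraint can be magnified at will, and the combination \eqref{e:multiplier} is a
multiplier whatever the signs and sizes of the $r_j$. We never put a topology on
$\Lambda$, and we do not assume that $\cM$ is nonempty.

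For the same reason, the proof applies unchanged to any linear subspace of
$\Lambda$, provided that $R(\omega,\lambda)=0$ is imposed only for $\lambda$ in that
subspace. With polynomial multipliers of a fixed degree, it shows that the
truncated linear programs have no duality gap when $Y$ and $Z$ are bounded. This
fact was noted, on the basis of a minimax argument,
in~\cite[section~1.2]{Chernyavsky}.

Finally, the supremum in \eqref{e:D} need not be attained, so one cannot ask for
more than nearly optimal multipliers. The following example adapts a standard one
for moment problems (see~\cite[Example~2.4]{Halaseh}). Take $X=(0,1)$, $Y=Z=[-1,1]$,
$l=y$, $f=y^2$ and $g=h_1=h_2=0$, so that $\mathbb{P}=0$. For $0<\varepsilon\le1$, let
$\omega_\varepsilon$ be the tuple of occupation and boundary measures of the constant
function $-\varepsilon$. Every multiplier satisfies
$B(\lambda)\le\cL(\omega_\varepsilon,\lambda)=-\varepsilon+a\varepsilon^2$, which is
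negative for small $\varepsilon$. On the other hand, $\omega_\varepsilon$ minimizes the
penalized objective $J=\langle y,\mu\rangle+\langle y^2,\mu\rangle^2/(4\varepsilon^3)$,
by the Cauchy--Schwarz inequality. Formula \eqref{e:multiplier} then returns the
multiplier whose only nonzero component is $a=1/(2\varepsilon)$, and its bound
$B(\lambda^*)=-\varepsilon/2$ tends to $\mathbb{P}$ as $\varepsilon\to0$.

\let\section\plainsection
\end{document}
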